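\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{Stochastic Control for Repeated Games with Frequent Actions:\\ Viability, Exact Incentives, and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
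Continuous-time games with Brownian monitoring, introduced by Sannikov in 2007, are a standard model of long-run relationships in which actions are observed with noise. They are meant to describe repeated games with short periods. However, at a fixed discount rate it has remained open whether the equilibrium payoffs of those repeated games converge to the continuous-time ones. We answer this question. For two players, under Sannikov's assumptions, the set of pure-strategy perfect public equilibrium payoffs converges in Hausdorff distance at all but countably many discount rates. The limit exists regardless of how discounting is discretized exactly when the continuous-time set does not jump at the given rate, and a jump occurs already in the noisy prisoners' dilemma. The results also hold for concave games with a continuum of actions and, when the payoff set has full dimension, for any number of players. The discrete equilibria we construct are exact. To obtain them, we borrow a mechanism from the fine-tuning of diffusion models: a Kullback--Leibler penalty that dominates the curvature of a Gaussian-smoothed value.
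\end{abstract}

\section{Introduction}

Cartels, partnerships and trade agreements are sustained by future rewards and punishments, although the parties see only noisy signals of each other's conduct. Repeated games with imperfect public monitoring model this situation. Their perfect public equilibrium (PPE) payoffs form the largest bounded fixed point of a set-valued operator \cite{APS}. This set is well understood in the limit of patient players \cite{FLM}, but it is hard to describe at a given discount factor.

Sannikov \cite{San} made the impatient case tractable by working in continuous time. In his model the actions determine the drift of a Brownian signal, and for two players the boundary of the equilibrium set solves an ordinary differential equation. The relation of this set to repeated games with a short period $\Delta$ was left for later work.

The obstacle is that equilibrium is an exact requirement. In continuous time, incentives are linear in the increment of the signal. In discrete time, a linear function of a Gaussian signal is unbounded, while continuation payoffs must stay in a bounded, curved set. Bending and truncating the linear rule disturbs incentive constraints that typically bind. Moreover, the set in which the continuation payoffs must lie is itself the unknown.

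\subsection*{Our work and contributions.}
We prove that every limit of the discrete-time equilibrium sets at rate $r$ lies between the two one-sided limits, at $r$, of the continuous-time sets (Theorem \ref{thm:main}). This gives convergence at all but countably many rates, together with a necessary and sufficient condition for the limit to be independent of the discretization. For two players, the theorem covers every game satisfying the assumptions of \cite{San}. For more players we add a full-dimensionality condition. We know of no earlier convergence theorem for these sets at a fixed discount rate, even for two players with two actions each.

Our starting point is the analysis of diffusion model fine-tuning by Han, Razaviyayn and Xu \cite{HRX}, where a controller shifts the mean of a Gaussian transition. They control derivatives of the smoothed continuation value by Gaussian integration by parts. They then observe that a Kullback--Leibler (KL) penalty which dominates its curvature turns the first-order condition into global optimality. A deviating player is a controller of the same kind. The game supplies no KL penalty, so we build one into the continuation payoffs. It is too small to affect the limit, yet large enough to remove every gain created by truncation, for infinitely many deviations at once.

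\subsection*{Related literature.}

\paragraph{Repeated games with frequent actions.}
Abreu, Milgrom and Pearce \cite{AMP} showed that shorter periods can harm cooperation. The closest work is that of Sannikov and Skrzypacz \cite{SS}, who characterize payoffs when the period is short and the discount rate also tends to zero. The insight that Brownian information is used linearly over short periods is theirs. Sugaya and Wolitzky \cite{SW} study the trade-off between discounting and monitoring in general. Fudenberg and Levine \cite{FL07,FL09} analyze frequent-action limits with one long-run player. Staudigl and Steg \cite{StSt} obtain the continuous-time game as a weak limit of discrete-time games. Bernard and Frei \cite{BF} prove a folk theorem and monotonicity in the discount rate in continuous time. Our concern is the whole set of exact equilibrium payoffs at a fixed rate.

\paragraph{Agency models.}
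With one agent and a principal who can commit, limits of discrete-time contracts are studied in \cite{HS,BMPR,SaSt}. There the object of interest is the value of an optimization problem. Mirrlees \cite{Mir} showed that, under normal noise, nonlinear schemes can behave very differently from linear ones.

\paragraph{Geometric control and viscosity solutions.}
We follow the plan of Barles and Souganidis \cite{BS}: prove two one-sided properties of limits, then compare. The tangency condition comes from \cite{San} and from stochastic target problems \cite{ST}; see \cite{KS} for discrete games that converge to curvature flows. The use of pairwise identifiability to move payoffs without affecting incentives is due to \cite{FLM}. Our operator has unbounded controls and is singular in the coordinate directions, so we prove the comparison principle that we need.

\subsection*{Notations and Organization.}
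We write $|\cdot|$ for the Euclidean and Frobenius norms, $\beta_i$ for the $i$-th row of a matrix $\beta$, $e_i$ for the coordinate vectors, and $\mathbf 1=\sum_i e_i$. The vector $Z$ is standard Gaussian in $\R^d$, and $\|F\|_2^2=\E|F(Z)|^2$. Compact sets converge in the Hausdorff sense, with $\emptyset$ as an isolated point. A convex body is a compact convex set with nonempty interior.

Section \ref{sec:setup} describes the games and proves a necessary condition on their payoff sets. Section \ref{sec:conv} constructs equilibria and proves convergence. Section \ref{sec:disc} discusses the scope of the result, and Section \ref{sec:example} gives an example.

\section{Problem set-up and viability results}\label{sec:setup}

\subsection{Problem set-up}
There are $n\ge2$ players with compact metric action sets $A_i$. Let $A=\prod_iA_i$. The expected flow payoff $g:A\to\R^n$ and the signal drift $\mu:A\to\R^d$ are continuous. For a profile $a$, a \emph{deviation of player $i$} is a profile $a'=(a_i',a_{-i})$, and its \emph{shift} is $m=\mu(a')-\mu(a)$. As in \cite{San}, strategies are pure and public randomization is available. We denote by $\cN$ the convex hull of the payoffs of pure static Nash equilibria. It is compact and may be empty.

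\paragraph{Discrete time.}
Fix a period $\Delta>0$ and a rate $r>0$, and put
\[
\delta=e^{-r\Delta},\qquad \theta=(1-\delta)/\delta .
\]
After playing $a_t$, the players observe $\Delta\mu(a_t)+\sqrt\Delta Z_{t+1}$. Their payoff is $(1-\delta)\E\sum_t\delta^tg(a_t)$. Let $\omega:\R^d\to\R^n$ be a bounded Borel function, giving continuation payoffs in terms of the standardized signal. The pair $(a,\omega)$ \emph{generates} $x\in\R^n$ if
\begin{align}
&\E\,\omega(Z)=x+\theta(x-g(a)),\label{eq:PK}\\
&\theta\big(g_i(a')-g_i(a)\big)+\E\,\omega_i(Z+\sqrt\Delta\,m)-\E\,\omega_i(Z)\le0\label{eq:IC}
\end{align}
for every deviation $a'$ of every player $i$.

A \emph{promise process} is a bounded adapted sequence $(W_t)$, together with adapted pairs $(a_t,\omega_t)$ generating $W_t$, such that $\E[W_{t+1}\mid\mathcal F_t,Z_{t+1}]=\omega_t(Z_{t+1})$. Here $Z_{t+1}$ is standard Gaussian, $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$.

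\paragraph{Continuous time.}
This case is labelled $\Delta=0$. The signal is $\int_0^t\mu(a_s)\,{\rm d}s+B_t$, where $B$ is a Brownian motion. Let $\cI$ be the closed set of pairs $(a,\beta)\in A\times\R^{n\times d}$ such that
\begin{equation}\label{eq:enforce}
g_i(a')-g_i(a)+\beta_im\le0
\end{equation}
for every deviation $a'$ of every player $i$. A \emph{promise process} is a bounded c\`adl\`ag solution, on some filtered probability space, of
\begin{equation}\label{eq:sde}
{\rm d}W_t=r(W_t-g(a_t))\,{\rm d}t+r\beta_t\,{\rm d}B_t+{\rm d}M_t .
\end{equation}
Here $(a_t,\beta_t)\in\cI$ is progressively measurable, and $M$ is a local martingale orthogonal to $B$ that represents public randomization.

\paragraph{Equilibrium payoffs.}
For $\Delta\ge0$, define
\[
\cE_\Delta(r)=\{\E W_0: W\text{ is a promise process}\},\qquad E_\Delta(r)=\overline{\cE_\Delta(r)} .
\]
This is the usual recursive description of the PPE payoffs, with $W$ the vector of continuation values; see \cite{APS} for $\Delta>0$ and \cite{San,BF} for $\Delta=0$. We take it as the definition.

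An \emph{$r$-sequence} is a sequence $(\Delta_k,r_k)\to(0,r)$ with $\Delta_k>0$. This covers every choice of discount factors with $(1-\delta)/\Delta\to r$. Along such a sequence $\theta/\Delta\to r$, and we often omit the index $k$.

\begin{Remark}[Deviation as fine-tuning]
In \eqref{eq:IC}, the equilibrium law of the signal plays the role of the pre-trained model in \cite{HRX}, the shift $m$ is the control, and $\omega_i$ is the reward. The KL divergence between the two signal laws is $\Delta|m|^2/2$.
\end{Remark}

The next lemma is the form of Gaussian integration by parts that we need. It requires no smoothness, which matters because equilibrium continuation payoffs may be discontinuous.

\begin{Lemma}[Gaussian smoothing]\label{lem:gauss}
If $F:\R^d\to\R$ has $\|F\|_2<\infty$ and $|v|\le1$, then
\[
\big|\E F(Z+v)-\E F(Z)-v\cdot\E[F(Z)Z]\big|\le\|F\|_2\,|v|^2 .
\]
\end{Lemma}
\begin{proof}
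The expression inside the absolute value equals $\E[F(Z)(e^{v\cdot Z-|v|^2/2}-1-v\cdot Z)]$. The second factor has second moment $e^{|v|^2}-1-|v|^2\le|v|^4$. Apply the Cauchy--Schwarz inequality.
\end{proof}

We will assemble equilibria from pieces. For a nonempty compact convex set $C$, let $\cR_{\Delta,r}(C)$ be the set of means $\E W_0$ of promise processes that are run only until a stopping time $\tau\in[0,\infty]$ and satisfy $W_\tau\in C$ on $\{\tau<\infty\}$.

\begin{Lemma}[Concatenation]\label{lem:concat}
Fix $\Delta\ge0$ and $r>0$, and write $\cR=\cR_{\Delta,r}$.
\begin{enumerate}[(i)]
\item The sets $\cE_\Delta(r)$ and $\cR(C)$ are convex, $\cN\subset\cE_\Delta(r)\subset\co g(A)$, and $C\subset\cR(C)\subset\co(C\cup g(A))$. Every promise process stays in $E_\Delta(r)$ almost surely.
\item If $C'\subset\inte\cR(C)$ is compact and convex, then $\cR(C')\subset\cR(C)$.
\item If $C\subset\inte\cR(C)$, then $C\subset\cE_\Delta(r)$.
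\end{enumerate}
\end{Lemma}
\begin{proof}
(i) Convexity follows by randomizing at time $0$. The lower inclusions follow by repeating a static equilibrium and by taking $\tau=0$. The upper inclusions hold because $\E W_0$ is an expected discounted average of the values $g(a_t)$ and $W_\tau$. If $F\in\mathcal F_t$ has positive probability, the process after time $t$, conditioned on $F$, is again a promise process. Thus $\E[W_t\mid F]\in\cE_\Delta(r)$ for every such $F$, which forces $W_t\in E_\Delta(r)$ almost surely.

(ii) The set $C'$ lies in a polytope with vertices in $\cR(C)$. Fix one stopped process for each vertex. When a process stops in $C'$, draw a vertex by a public lottery with mean $W_\tau$, and continue with an independent copy of the process of that vertex. For $\Delta=0$, the lottery is a jump of $M$.

(iii) Take a polytope that contains $C$ in its interior and has its vertices in $\cR(C)$, and repeat the operation in (ii) indefinitely. No vertex belongs to the convex set $C$, so none of the finitely many stopping times is almost surely zero. Hence there is $\eta>0$ such that, conditionally on the past, each piece lasts longer than $\eta$ with probability at least $\eta$. Almost surely, only finitely many pieces start in any bounded time interval. The concatenation is bounded and is therefore a promise process. Its initial mean can be any point of the polytope.
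\end{proof}

\subsection{Viability}
For $x,q\in\R^n$ and a symmetric matrix $X$, put
\[
\cL_r^{a,\beta}(x,q,X)=q\cdot(x-g(a))+\frac r2\tr(\beta^\top X\beta).
\]

\begin{Definition}\label{def:viable}
A nonempty compact convex set $K$ is \emph{$r$-viable} if the following holds. Whenever a quadratic function with Hessian $X\succ0$ has a local maximum relative to $K$ at $x$, with gradient $q$ there, some $(a,\beta)\in\cI$ satisfies
\[
q^\top\beta=0\qquad\text{and}\qquad\cL_r^{a,\beta}(x,q,X)\le0 .
\]
\end{Definition}

For two players, this is a weak form of one inequality in Sannikov's boundary equation.

\begin{Theorem}[Viability]\label{thm:viable}
Let $K\neq\emptyset$ be either $E_0(r)$ or the limit of $E_{\Delta_k}(r_k)$ along an $r$-sequence. Then $K$ is $r$-viable.
\end{Theorem}

The idea in discrete time is as follows. At a point that maximizes a strongly convex function, the continuation payoff has variance $O(\Delta)$. Lemma \ref{lem:gauss} then shows that only its linear part affects incentives.

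\begin{proof}
Let $x,q,X$ be as in Definition \ref{def:viable}.

\underline{Step 1: A global test function.}
Write $|v|_X^2=v^\top Xv$. For some $\sigma>0$, we have $q\cdot v\le-\frac12|v|_X^2$ for all $v\in K-x$ with $|v|_X\le2\sigma$. By convexity of $K$, we have $q\cdot v\le-\sigma|v|_X$ for the remaining $v\in K-x$. Hence
\[
\phi_0(x+v)=q\cdot v+\sigma\sqrt{\sigma^2+|v|_X^2}-\sigma^2
\]
has its unique maximum over $K$ at $x$. So does $\phi=e^{j\phi_0}/j$ for each $j\ge1$. The function $\phi$ is smooth and has a positive definite Hessian everywhere. At $x$, its gradient is $q$ and its Hessian is $X_j=X+jqq^\top$.

It suffices to find, for each $j$, a pair in $\cI$ with
\begin{equation}\label{eq:goal}
\cL_r^{a,\beta}(x,q,X_j)\le0 .
\end{equation}
Indeed, these pairs are bounded because $X\succ0$, and they satisfy $|q^\top\beta|^2=O(1/j)$. Any cluster point has the required properties.

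\underline{Step 2: Continuous time.}
Suppose \eqref{eq:goal} fails for all pairs in $\cI$. The set $\cI$ is closed and $\cL$ is coercive in $\beta$. So there are $\kappa>0$ and an open neighborhood $U$ of $x$ such that $\cL_r^{a,\beta}(y,\nabla\phi(y),\nabla^2\phi(y))\ge\kappa$ for all $y\in U$ and $(a,\beta)\in\cI$. Also $\phi\le\phi(x)-c$ on $K\setminus U$ for some $c>0$.

Let $W$ be a promise process and let $\tau$ be its first exit time from $U$. In It\^o's formula for $\phi(W)$, the second-order and jump terms due to $M$ are nonnegative by convexity. Since $W$ stays in $K$,
\[
\phi(\E W_0)+r\kappa\,\E[\tau\wedge1]\le\E\phi(W_{\tau\wedge1})\le\phi(x)-c\,\mathbb P(\tau\le1).
\]
Thus $\phi\le\phi(x)-\min(c,r\kappa)$ on $\cE_0(r)$, which contradicts $x\in K$.

\underline{Step 3: Discrete time.}
Write $K_k=E_{\Delta_k}(r_k)$. By Jensen's inequality and Lemma \ref{lem:concat}(i), there is $x_k\in K_k$ with $\phi(x_k)\ge\max_{K_k}\phi-\Delta^2$ that is generated by a pair $(a_k,\omega)$ with $\omega\in K_k$ almost everywhere. As $x$ is the unique maximizer over $K$, we have $x_k\to x$. Put
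\[
\xi=\omega(Z)-x_k,\qquad D=\phi(x_k+\xi)-\phi(x_k)-\nabla\phi(x_k)\cdot\xi .
\]
Strong convexity of $\phi$ on $\co g(A)$ gives $D\ge c|\xi|^2$ for some $c>0$. By \eqref{eq:PK},
\begin{equation}\label{eq:bregman}
\E D\le\Delta^2-\theta\,\nabla\phi(x_k)\cdot(x_k-g(a_k))=O(\Delta).
\end{equation}
Hence $\E|\xi|^2=O(\Delta)$, and the matrices $\beta^k=\theta^{-1}\sqrt\Delta\,\E[\xi Z^\top]$ are bounded. Pass to a subsequence with $(a_k,\beta^k)\to(a,\beta)$.

Apply Lemma \ref{lem:gauss} to the coordinates of $\omega-x_k$ in \eqref{eq:IC}, and divide by $\theta$. This shows that $(a_k,\beta^k)$ satisfies \eqref{eq:enforce} up to an error $O(\sqrt\Delta)$. Therefore $(a,\beta)\in\cI$.

Finally, let $\xi'=\xi\,1_{\{|\xi|\le\Delta^{1/4}\}}$. Since $\mathbb P(\xi\ne\xi')\to0$, the Cauchy--Schwarz inequality gives $\E[(\xi-\xi')Z^\top]=o(\sqrt\Delta)$. By Taylor's formula and Bessel's inequality,
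\[
\E D\ge\tfrac12\E[\xi'^\top X_j\xi']-o(\Delta)\ge\frac{\theta^2}{2\Delta}\tr(\beta^\top X_j\beta)-o(\Delta).
\]
Combining this with \eqref{eq:bregman} and dividing by $\theta$ yields \eqref{eq:goal}.
\end{proof}

\section{Equilibrium construction and convergence analysis}\label{sec:conv}

From now on we impose the following assumption.

\begin{Assumption}[Identifiability]\label{ass}
The game belongs to one of two classes.
\begin{enumerate}
\item[(F)] The action sets are finite. Let $S_i(a)$ be the span of the shifts of player $i$ at $a$. Then $S_i(a)\cap S_j(a)=\{0\}$ for all $a$ and $i\ne j$. In addition, either
\begin{enumerate}
\item[(F1)] static best responses to pure profiles are unique, or
\item[(F2)] $S_i(a)\perp S_j(a)$ for all $a$ and $i\neq j$.
\end{enumerate}
\item[(C)] Each $A_i\subset\R^{d_i}$ is compact and convex, $\mu(a)=a$, and each $g_i$ is continuously differentiable and strictly concave in $a_i$. Here $S_i(a)$ denotes the $i$-th coordinate block of $\R^d=\prod_i\R^{d_i}$.
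\end{enumerate}
\end{Assumption}

For $n=2$, class (F) is the setting of \cite{San}. Class (C) includes effort games with quadratic costs.

\subsection{Proposed construction}
Consider $(a,\beta)\in\cI$ and $p\ne0$ with $p^\top\beta=0$. We call the triple $(a,\beta,p)$ \emph{flexible} in each of the three cases below. In each case we choose a set $J$ of players and $d\times d$ matrices $\Lambda_l$ with $\sum_{l\in J}\Lambda_l=I$.
\begin{enumerate}[(a)]
\item Two coordinates $p_i,p_j$ are nonzero. Take $J=\{i,j\}$. Let $\Lambda_i$ vanish on $S_i(a)$ and equal the identity on $S_j(a)$, and let $\Lambda_j=I-\Lambda_i$.
\item The vector $p$ is a multiple of $e_i$, and $\beta$ vanishes on $S_i(a)$. Take $J=\{i\}$ and $\Lambda_i=I$.
\item The vector $p$ is a multiple of $e_i$, and (F1) holds. Take $J=\{i\}$ and $\Lambda_i=I$.
\end{enumerate}
For $q$ near $p$, define a matrix $\beta(q)$ by
\begin{equation}\label{eq:tilt}
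\beta(q)_l=\beta_l-\frac{q^\top\beta\Lambda_l}{q_l}\quad(l\in J),\qquad\beta(q)_l=\beta_l\quad(l\notin J).
\end{equation}
It is smooth in $q$, with $\beta(p)=\beta$ and $q^\top\beta(q)=0$. In cases (a) and (b),
\begin{equation}\label{eq:neutral}
\beta\Lambda_lm=\beta(q)\Lambda_lm=0\qquad\text{for } l\in J,\ m\in S_l(a).
\end{equation}
In case (c) we have $\beta_i=0$, so $a_i$ is the unique static best response. Player $i$'s constraints \eqref{eq:enforce} for $a_i'\neq a_i$ then hold with a uniform positive margin for $q$ near $p$. In all cases, $(a,\beta(q))\in\cI$ for $q$ near $p$.

\begin{algorithm}[H]
\caption{KL-Penalized Continuation Payoffs}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a flexible triple $(a,\beta,p)$, a quadratic function $\phi$ with Hessian $X$, a point $x$ with $q=\nabla\phi(x)$ near $p$, and $\Delta,\theta$.
\STATE Set $\beta_x=\beta(q)$. Set $Q_l=-\beta_x^\top X\beta_x\Lambda_l/(2q_l)$ for $l\in J$, and $Q_l=0$ otherwise.
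\STATE Bend the linear rule along the level set of $\phi$:
\[
\omega^0(z)=x+\theta(x-g(a))+\frac{\theta}{\sqrt\Delta}\beta_xz+\frac{\theta^2}{\Delta}\sum_l\big(z^\top Q_lz-\tr Q_l\big)e_l .
\]
\STATE Add the penalty: $\omega^1(z)=\omega^0(z)-\Delta^2(|z|^2-d)\mathbf 1$.
\STATE Truncate and recenter. With $\chi(z)=1_{\{|z|\le\log(1/\Delta)\}}$ and $f^0=(1-\chi)(\omega^1(0)-\omega^1)$, set
\[
f(z)=f^0(z)-\E f^0(Z)-\chi(z)\frac{\E[f^0(Z)Z^\top]z}{\E[\chi(Z)Z_1^2]} .
\]
\RETURN $\omega=\omega^1+f$.
\end{algorithmic}
\end{algorithm}

Under a deviation with shift $m$, line 4 lowers the expected continuation payoff by $\Delta^3|m|^2$. This is $2\Delta^2$ times the KL divergence between the signal laws.

\subsection{Convergence analysis}
Let $r^*=\sup\{r:\inte E_0(r)\ne\emptyset\}$, with $\sup\emptyset=0$. Put $\bar r=\infty$ if $n=2$, and $\bar r=r^*$ if $n\ge3$. For $0<r<\bar r$, define
\[
E_0(r+)=\overline{\bigcup_{r<s<\bar r}E_0(s)},\qquad E_0(r-)=\bigcap_{0<s<r}E_0(s).
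\]

\begin{Theorem}[Convergence]\label{thm:main}
Suppose Assumption \ref{ass} holds. Then $E_0$ is nonincreasing on $(0,\bar r)$, and the following statements hold for $r\in(0,\bar r)$.
\begin{enumerate}[(i)]
\item Along any $r$-sequence, every cluster point $K$ of $E_{\Delta_k}(r_k)$ satisfies
\[
E_0(r+)\subset K\subset E_0(r-).
\]
Moreover, each compact subset of $\inte E_0(r+)$ lies in $\cE_{\Delta_k}(r_k)$ for all large $k$.
\item The sets $E_{\Delta_k}(r_k)$ converge along every $r$-sequence if and only if $E_0(r+)=E_0(r-)$. The limit is then $E_0(r)$.
\item This equality holds for all but countably many $r$. In particular, $E_\Delta(r)\to E_0(r)$ as $\Delta\to0$ for all but countably many $r\in(0,\bar r)$.
\end{enumerate}
\end{Theorem}

The proof rests on four lemmas. The first shows that Algorithm \ref{algo} gives exact incentives. The second deduces that the sets $\cR(C)$ satisfy, in the limit, an inequality opposite to viability. The last two show that a set with this opposite property, once it contains a slightly shrunken copy of a set that is viable at a higher rate, contains the whole of that set. Lemma \ref{lem:concat}(iii) then produces equilibria.

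\begin{Lemma}[One-step exact incentives]\label{lem:onestep}
Let $(a,\beta,p)$ be flexible. Let $\phi$ be quadratic with Hessian $X$ and $\nabla\phi(w)=p$, and suppose $\cL_r^{a,\beta}(w,p,X)<0$. There are $\kappa,\rho>0$ such that the following hold for $|x-w|\le\rho$.
\begin{enumerate}[(i)]
\item $(a,\beta_x)\in\cI$, $\nabla\phi(x)^\top\beta_x=0$, and $\cL_r^{a,\beta_x}(x,\nabla\phi(x),X)\le-2\kappa$.
\item Along any $r$-sequence, for all large $k$ uniformly in $x$, the output $\omega$ of Algorithm \ref{algo} is such that $(a,\omega)$ generates $x$, and
\[
|\omega(z)-x|\le\Delta^{1/4},\qquad\phi(\omega(z))\le\phi(x)-\kappa\theta\qquad\text{for all }z\in\R^d .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (i) follows from the properties of \eqref{eq:tilt} and continuity. All estimates below are uniform in $x$.

\underline{Step 1: The truncation error.}
The function $\omega^1$ is a polynomial with bounded coefficients, and $\mathbb P(|Z|>\log(1/\Delta))$ decays faster than any power of $\Delta$. Hence $\|f^0\|_2=O(\Delta^4)$. By construction,
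\begin{equation}\label{eq:f}
\sup|f-f^0|=O(\Delta^3),\qquad\|f\|_2=O(\Delta^3),\qquad\E f(Z)=0,\qquad\E[f(Z)Z^\top]=0 .
\end{equation}
Thus $\E\omega(Z)=\E\omega^0(Z)$, which is \eqref{eq:PK}.

\underline{Step 2: Incentives.}
Consider a deviation $a'$ of player $l$, with shift $m$. By \eqref{eq:f} and Lemma \ref{lem:gauss}, the left side of \eqref{eq:IC} is at most
\[
\theta\big[g_l(a')-g_l(a)+(\beta_x)_lm\big]+\theta^2m^\top Q_lm-\big(\Delta^2-\|f\|_2\big)\Delta|m|^2 .
\]
For small $\Delta$ we have $\|f\|_2\le\Delta^2$, so the penalty dominates the curvature of the smoothed error. The bracket is nonpositive by (i). By \eqref{eq:neutral}, $Q_lm=0$, except for player $i$ in case (c). In that case the bracket is below a negative constant whenever $a'\ne a$, which absorbs the $O(\theta^2)$ term. This proves \eqref{eq:IC}.

\underline{Step 3: The range of $\omega$.}
Let $|z|\le\log(1/\Delta)$, and expand $\phi$ at $x$. The term linear in $z$ vanishes to leading order because $q^\top\beta_x=0$. Since $\sum_lq_lQ_l=-\frac12\beta_x^\top X\beta_x$, the leading quadratic terms in $z$ cancel. We obtain
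\[
\phi(\omega^0(z))-\phi(x)=\theta\,q\cdot(x-g(a))+\frac{\theta^2}{2\Delta}\tr(\beta_x^\top X\beta_x)+O\big(\Delta^{3/2}\log^4(1/\Delta)\big)\le-2\kappa\theta+o(\Delta).
\]
Also $|\omega^0(z)-x|=O(\sqrt\Delta\log(1/\Delta))$. For these $z$ we have $\omega(z)=\omega^0(z)+o(\Delta)$. For all other $z$ we have $\omega(z)=\omega^0(0)+o(\Delta)$. Both bounds follow.
\end{proof}

For a convex body $L$ with $0\in\inte L$, let $\gamma(y)=\inf\{t>0:y\in tL\}$ be its gauge. We say that $\gamma$ is twice differentiable at $y$ if it has a second-order Taylor expansion there. We call $L$ \emph{$r$-saturated} if, at every such $y\ne0$ and for every flexible triple $(a,\beta,\nabla\gamma(y))$,
\begin{equation}\label{eq:sat}
1-\nabla\gamma(y)\cdot g(a)+\frac{r\gamma(y)}2\tr\big(\beta^\top\nabla^2\gamma(y)\beta\big)\ge0 .
\end{equation}

\begin{Lemma}[Saturation]\label{lem:sat}
Let $C$ be a convex body with $0\in\inte C$. Let $L$ be either $\overline{\cR_{0,r}(C)}$ or the limit of $L_k=\overline{\cR_{\Delta_k,r_k}(C)}$ along an $r$-sequence. Then $L$ is $r$-saturated.
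\end{Lemma}

\begin{proof}
Suppose \eqref{eq:sat} fails. By homogeneity, it fails at a point $w$ with $\gamma(w)=1$. Put $p=\nabla\gamma(w)$, so that $p\cdot w=1$. For small $\varepsilon>0$, the matrix $X=\nabla^2\gamma(w)+2\varepsilon I$ satisfies $\cL_r^{a,\beta}(w,p,X)<0$. Let
\[
\phi(x)=p\cdot(x-w)+\tfrac12(x-w)^\top X(x-w).
\]
Choose $\rho$ so small that $\varepsilon\rho^2<1$, that Lemma \ref{lem:onestep} applies on $U=\{|x-w|\le\rho\}$, and that
\begin{equation}\label{eq:touch}
\phi(x)\ge\gamma(x)-1+\tfrac\varepsilon2|x-w|^2\qquad(x\in U).
\end{equation}
Below we use the fact that a convex set and its closure have the same interior.

\underline{Step 1: Continuous time.}
Start at $x\in\inte U$ with $\phi(x)<\varepsilon\rho^2/4$. Solve \eqref{eq:sde} with $a_t=a$, $\beta_t=\beta_{W_t}$ and $M=0$, until $W$ reaches $\partial U$. By Lemma \ref{lem:onestep}(i), $\phi(W_t)$ has no martingale part and decreases at rate at least $2r\kappa$. So $\partial U$ is reached in bounded time. At that time, \eqref{eq:touch} gives $\gamma(W)\le1-\varepsilon\rho^2/4$. Lemma \ref{lem:concat}(ii), with $C'=(1-\varepsilon\rho^2/4)L$, shows that $x\in L$. These points $x$ form a neighborhood of $w$, contradicting $\gamma(w)=1$.

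\underline{Step 2: Discrete time.}
The gauges $\gamma_k$ of $L_k$ converge to $\gamma$ locally uniformly. Let $w_k$ minimize $\phi$ over $\{x\in U:\gamma_k(x)\ge1\}$. For large $k$ this set contains $w/\gamma_k(w)$, which tends to $w$. Hence $\limsup\phi(w_k)\le0$, and \eqref{eq:touch} gives $w_k\to w$.

By the choice of $w_k$, the compact convex set
\[
C'=\{x\in U:\phi(x)\le\phi(w_k)-\kappa\theta/2\}
\]
lies in $\inte L_k$. For large $k$, Lemma \ref{lem:onestep}(ii) generates every $x$ in some neighborhood of $w_k$ with continuation payoffs in $C'$. By Lemma \ref{lem:concat}(ii), this neighborhood lies in $L_k$. This contradicts $\gamma_k(w_k)\ge1$.
\end{proof}

The comparison argument will produce matrices that are only nearly tangent and may be large. The next lemma corrects them. Its hypothesis is designed for normals close to a coordinate direction, where \eqref{eq:tilt} divides by a small number.

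\begin{Lemma}[Restoring tangency]\label{lem:adjust}
Consider a sequence of pairs $(a,\beta)\in\cI$ and unit vectors $p$ with
\[
|p^\top\beta|\,(1+|\beta|)\to0 .
\]
Along a subsequence, there are flexible triples $(\tilde a,\tilde\beta,p)$ and orthogonal projections $\Pi$ of $\R^d$ such that $g(\tilde a)-g(a)\to0$ and $\tilde\beta-\beta\Pi\to0$.
\end{Lemma}

\begin{proof}
Pass to a subsequence on which the largest and second largest coordinates of $p$, in absolute value, have fixed indices $i$ and $j$. Then $|p_i|\ge n^{-1/2}$. In class (F) we may also assume that $a$ is fixed. Thus in both classes the spaces $S_l(a)$ are fixed. After passing to a further subsequence, one of two cases holds.

\underline{Case 1: $|p_j|(1+|\beta|)$ is bounded away from zero.}
Then $|p^\top\beta|/|p_j|\to0$. Define $\tilde\beta$ by \eqref{eq:tilt}, with $q=p$ and the matrices $\Lambda_i,\Lambda_j$ of case (a). No constraint in \eqref{eq:enforce} changes, $p^\top\tilde\beta=0$, and $\tilde\beta-\beta\to0$. Take $\tilde a=a$ and $\Pi=I$.

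\underline{Case 2: $|p_j|(1+|\beta|)\to0$.}
Since $p_i\beta_i=p^\top\beta-\sum_{l\ne i}p_l\beta_l$, we have $\beta_i\to0$. We first define $\tilde a$, $\Pi$ and an intermediate matrix $\hat\beta$.

In class (F), letting $\beta_i\to0$ in \eqref{eq:enforce} shows that $a_i$ is a static best response. Take $\tilde a=a$ and $\hat\beta=\beta\Pi$. Here $\Pi=I$ under (F1), and otherwise $\Pi$ is the projection onto $S_i(a)^\perp$. By (F2), this projection fixes $S_l(a)$ for $l\ne i$. So $(\tilde a,\hat\beta)\in\cI$.

In class (C), let $\Pi$ be the projection onto $S_i(a)^\perp$, and obtain $\tilde a$ from $a$ by replacing $a_i$ with the static best response to $a_{-i}$. By compactness and strict concavity, $\tilde a-a\to0$. Obtain $\hat\beta$ from $\beta\Pi$ by adding $\nabla_{a_l}g_l(a)-\nabla_{a_l}g_l(\tilde a)$ to block $l$ of row $l$, for each $l\ne i$. The first-order conditions of these players are unchanged. By concavity, $(\tilde a,\hat\beta)\in\cI$.

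In both classes, $\hat\beta-\beta\Pi\to0$ and hence $p^\top\hat\beta\to0$. Obtain $\tilde\beta$ by subtracting $p^\top\hat\beta/p_i$ from row $i$ of $\hat\beta$, so that $p^\top\tilde\beta=0$. Under (F1), the new row tends to zero and $a_i$ is a strict best response. Otherwise $\tilde\beta$ vanishes on $S_i(a)$. Either way, $(\tilde a,\tilde\beta)\in\cI$ eventually, and the triple is flexible.
\end{proof}

We now use two classical facts \cite[Theorem A.2 and Lemma A.3]{CIL}. By Alexandrov's theorem, a convex function is twice differentiable almost everywhere. By Jensen's lemma, if a semiconvex function $G$ has a strict local maximum at $\bar y$, then for each $\varepsilon>0$ the following set has positive measure: the points within distance $\varepsilon$ of $\bar y$ at which $G(y)+b\cdot y$ has a local maximum for some $|b|\le\varepsilon$.

\begin{Lemma}[Comparison]\label{lem:comp}
Let $K$ be $s$-viable with $0\in\inte K$, and let $L$ be $r$-saturated. If $\lambda K\subset L$ for some $\lambda\in(r/s,1)$, then $K\subset L$.
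\end{Lemma}

\begin{proof}
Let $\gamma$ be the gauge of $L$, with Lipschitz constant $\ell$, and let $\Gamma=\max_K\gamma$. Then $\Gamma\le1/\lambda<s/r$. Suppose that $\Gamma>1$. Fix $\alpha>2(\ell+1)$ so large that $\eta=\ell(\ell+1)/\alpha$ satisfies
\begin{equation}\label{eq:eta}
\Gamma-\eta>1,\qquad r(\Gamma+\eta)\le s .
\end{equation}

\underline{Step 1: A contact point.}
Let $K'=\{y:\dist(y,K)\le1\}$. For $k\ge1$, put $\psi(y)=\varepsilon_ke^{k|y|^2}$, where $\varepsilon_k>0$ is chosen so that $k\psi\to0$ uniformly on $K'$. All limits below are taken as $k\to\infty$. The function
\[
G=\gamma+\psi-\tfrac\alpha2\dist(\cdot,K)^2
\]
is semiconvex, and its maximum over $K'$ is at least $\Gamma$. On $\partial K'$ it is at most $\Gamma+\ell-\alpha/2+o(1)$. So for large $k$ it is maximized at an interior point $\bar y$, and $\gamma(\bar y)\ge\Gamma-o(1)$.

Apply the two classical facts to $\gamma$ and $G-|\cdot-\bar y|^4$. We obtain a point $y=\bar y+o(1)$ at which $\gamma$ is twice differentiable, and a smooth function $\zeta$, such that $G+\zeta$ has a local maximum at $y$ and
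\[
|\nabla\zeta(y)|+|\nabla^2\zeta(y)|\le\varepsilon_k/2\le\psi(y)/2 .
\]
Put $p=\nabla\gamma(y)$, $X=\nabla^2\gamma(y)\succeq0$, and $q=p+\nabla\psi(y)+\nabla\zeta(y)=p+o(1)$. At $y$ we have
\[
\nabla^2\psi=2k\psi I+\psi^{-1}\nabla\psi\nabla\psi^\top,\qquad\nabla^2(\psi+\zeta)\succ\tfrac12\nabla^2\psi\succ0 .
\]
Let $x$ be the projection of $y$ onto $K$. Then $\gamma+\psi+\zeta-\frac\alpha2|\cdot-x|^2$ also has a local maximum at $y$. Hence $q=\alpha(y-x)$ and $X\preceq\alpha I$. For large $k$ it follows that $|y-x|\le(\ell+1)/\alpha$. Using $p\cdot y=\gamma(y)$, we get
\begin{equation}\label{eq:contact}
\gamma(y)\le\Gamma+\eta,\qquad p\cdot x\ge\Gamma-\eta-o(1).
\end{equation}
In particular, $|p|$ is bounded away from zero.

\underline{Step 2: Using viability.}
For $x'\in K$ we have $\dist(x'+y-x,K)\le|y-x|$. So $x'\mapsto(\gamma+\psi+\zeta)(x'+y-x)$ has a local maximum relative to $K$ at $x$. The same is then true of the quadratic function with gradient $q$ at $x$ and the strictly smaller Hessian $X+\frac12\nabla^2\psi(y)$. Viability gives $(a,\beta)\in\cI$ with $q^\top\beta=0$ and
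\begin{equation}\label{eq:sub}
q\cdot(x-g(a))+\frac s2\tr(\beta^\top X\beta)+\frac s4\Big(2k\psi|\beta|^2+\psi^{-1}|\nabla\psi^\top\beta|^2\Big)\le0,
\end{equation}
where $\psi$ and $\nabla\psi$ are evaluated at $y$. The first term is bounded and the others are nonnegative. Therefore
\[
\tr(\beta^\top X\beta)=O(1),\qquad|\beta|=O\big((k\psi)^{-1/2}\big),\qquad|\nabla\psi^\top\beta|=O(\psi^{1/2}).
\]
Since $p^\top\beta=-(\nabla\psi+\nabla\zeta)^\top\beta$, we obtain $|p^\top\beta|=O(\psi^{1/2})$. Consequently,
\[
|p^\top\beta|(1+|\beta|)=O(\psi^{1/2}+k^{-1/2})\to0 .
\]

\underline{Step 3: Using saturation.}
Apply Lemma \ref{lem:adjust} to $p/|p|$. Along a subsequence, it gives flexible triples $(\tilde a,\tilde\beta,p)$ with $g(\tilde a)=g(a)+o(1)$ and $\tilde\beta=\beta\Pi+o(1)$. As $0\preceq X\preceq\alpha I$ and $|X^{1/2}\beta\Pi|\le|X^{1/2}\beta|=O(1)$,
\[
\tr(\tilde\beta^\top X\tilde\beta)\le\tr(\beta^\top X\beta)+o(1).
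\]
Combining \eqref{eq:sat} with \eqref{eq:eta}--\eqref{eq:sub} yields
\[
0\le1-p\cdot g(a)+\frac s2\tr(\beta^\top X\beta)+o(1)\le1-p\cdot x+o(1)\le1-(\Gamma-\eta)+o(1).
\]
This contradicts \eqref{eq:eta}. Hence $\Gamma\le1$, that is, $K\subset L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\underline{Step 1: Viable bodies consist of equilibrium payoffs.}
Let $K$ be an $s$-viable convex body and let $0<r<s$. We claim that $\inte K\subset\cE_0(r)$. We also claim that, along any $r$-sequence, each compact subset of $\inte K$ eventually lies in $\cE_{\Delta_k}(r_k)$.

Adding a constant vector to $g$ translates all payoff sets, so we may assume $0\in\inte K$. Let $C=\lambda K$ with $r/s<\lambda<1$. By Lemmas \ref{lem:sat} and \ref{lem:comp}, $K\subset\overline{\cR_{0,r}(C)}$. Thus $C\subset\inte\cR_{0,r}(C)$, and Lemma \ref{lem:concat}(iii) gives $C\subset\cE_0(r)$.

The sets $\overline{\cR_{\Delta_k,r_k}(C)}$ are uniformly bounded, so every subsequence has a convergent subsequence. By the same two lemmas, each limit contains $K$. Hence $C\subset\inte\cR_{\Delta_k,r_k}(C)$ for all large $k$, and so $C\subset\cE_{\Delta_k}(r_k)$. Both claims follow, since $\lambda$ can be arbitrarily close to $1$.

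\underline{Step 2: Degenerate sets for two players.}
Let $n=2$, and let $K\supset\cN$ be $r$-viable with empty interior. We show that $K=\cN$. The set $K$ is a segment, possibly a point. Let $x$ be an endpoint, and let $q$ be a unit vector with $K\subset\{x-tq:t\ge0\}$.

Definition \ref{def:viable} applies at $x$ with $X=jI$, for every $j\geq1$. Letting $j\to\infty$ gives a pair $(a,0)\in\cI$ with $q\cdot g(a)\ge q\cdot x$. So $a$ is a static equilibrium and $g(a)\in K$, which forces $g(a)=x$. Hence $K=\cN$. Recall that $\cN$ is contained in every equilibrium set.

\underline{Step 3: Monotonicity and part (i).}
By Theorem \ref{thm:viable} and Step 1, $E_0(s)$ is a convex body for every $s<r^*$. So for $s<\bar r$, the set $E_0(s)$ is either an $s$-viable body or, by Step 2, equal to $\cN$. In both cases, for $r<s$, it is contained in $E_0(r)$ and in every cluster point $K$ along an $r$-sequence. This proves monotonicity and $E_0(r+)\subset K$. A compact subset of $\inte E_0(r+)$ lies in $\inte E_0(s)$ for some $s>r$, because these sets are convex and nested. So Step 1 gives the last assertion of (i).

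A nonempty cluster point $K$ is $r$-viable by Theorem \ref{thm:viable}. If it has nonempty interior, Step 1 gives $K\subset E_0(s)$ for all $s<r$. If it has empty interior, the lower bound just proved shows that $r\ge r^*$. Then $n=2$, and $K=\cN$ by Step 2. In both cases $K\subset E_0(r-)$.

\underline{Step 4: Parts (ii) and (iii).}
If $E_0(r+)=E_0(r-)$, both sets equal $E_0(r)$, and (i) gives convergence. In any fixed direction, the support function of $E_0(r)$ is monotone in $r$ and so has at most countably many jumps. A countable dense set of directions determines a compact convex set. This proves (iii).

Finally, suppose $E_0(r+)\ne E_0(r-)$. Choose non-exceptional rates $r_k\to r$ that lie alternately above and below $r$. Choose $\Delta_k\le1/k$ so that $E_{\Delta_k}(r_k)$ is within $1/k$ of $E_0(r_k)$. This $r$-sequence has both $E_0(r+)$ and $E_0(r-)$ as cluster points, which completes (ii).
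\end{proof}

\section{Discussions}\label{sec:disc}

\subsection{Three or more players}
For $n\ge3$, Theorem \ref{thm:main} covers the rates $r<r^*$, at which the continuous-time set has nonempty interior. This is the counterpart of the full-dimensionality condition in the folk theorem \cite{FLM}. We do not treat payoff sets whose dimension lies between $2$ and $n-1$. The corrections in \eqref{eq:tilt} may leave the affine hull of such a set.

\subsection{Exceptional rates and other extensions}
At a jump of $E_0$, both bounds in Theorem \ref{thm:main}(i) are attained by suitable $r$-sequences. We do not determine what the particular choice $r_k\equiv r$ selects there. Our argument uses compactness and gives no rate of convergence. It also does not cover privately mixed actions, under which the signal in one period is a Gaussian mixture.

\section{An example}\label{sec:example}
We show that exceptional rates occur in the noisy partnership game of \cite{San}. This is the prisoners' dilemma
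\[
A_1=A_2=\{0,1\},\qquad\mu(a)=a,\qquad g(a)=(2a_2-a_1,\ 2a_1-a_2).
\]
It satisfies (F), and $\cN=\{0\}$.

\paragraph{Small rates.}
We have $(a,\beta)\in\cI$ whenever $\beta_{11}=a_1$ and $\beta_{22}=a_2$. For a unit vector $N$, choose
\[
a=\begin{cases}
(0,0)&\text{if }N_1+N_2<0,\\
(1,0)&\text{if }N_2>\max(N_1,0),\\
(0,1)&\text{if }N_1>\max(N_2,0),\\
(1,1)&\text{if }N_1,N_2>0.
\end{cases}
\]
These four open arcs cover the circle. On each arc, the off-diagonal entries of $\beta$ can be chosen continuously so that $N^\top\beta=0$, and $N\cdot(g(a)-c)>0$ for $c=(\frac12,\frac12)$. By compactness, there are $\kappa,b>0$ such that every $N$ admits such a pair with $N\cdot(g(a)-c)\ge2\kappa$ and $|\beta|\le b$.

Consider the disc of radius $\kappa$ centered at $c$. Any test $(x,q,X)$ in Definition \ref{def:viable} has $x=c+\kappa N$ and $q=|q|N$ for some $N$, and $T^\top XT\le|q|/\kappa$ for the unit tangent $T$. Hence
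\[
\cL_r^{a,\beta}(x,q,X)\le|q|\Big(-\kappa+\frac{rb^2}{2\kappa}\Big).
\]
So the disc is $r$-viable for small $r$. Step 1 in the proof of Theorem \ref{thm:main} gives $r^*>0$.

\paragraph{The jump.}
Suppose $E_0(r)\ne\{0\}$, and let $x$ be a point of largest norm in it. Test viability with $|\cdot|^2/2$. This gives $(a,\beta)\in\cI$ with
\[
|x|^2-x\cdot g(a)+\tfrac r2|\beta|^2\le0 .
\]
The profile $a$ cannot be $(0,0)$, so \eqref{eq:enforce} forces $|\beta|\ge1$. As $|g(a)|\le\sqrt5$, we obtain $|x|(\sqrt5-|x|)\ge r/2$. Therefore $r\le5/2$ and $|x|\ge r/(2\sqrt5)$.

It follows that $0<r^*\le5/2$. Moreover, $E_0(r^*+)=\{0\}$, while $E_0(r^*-)$ contains a point of norm at least $r^*/(2\sqrt5)$. Thus at the rate $r^*$, cooperation survives in the limit along some $r^*$-sequences and vanishes along others.

\section{Conclusion}
Under Sannikov's assumptions, the continuous-time equilibrium payoff set of a two-player game is the limit of the discrete-time sets at every discount rate where it does not jump. The same holds for concave games with a continuum of actions and, under full dimensionality, for any number of players. Gaussian smoothing shows that nonlinear rewards add nothing in the limit. A vanishing KL penalty shows that the linear incentives of the continuous-time model can be reproduced by bounded rewards, with every incentive constraint satisfied exactly.

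\end{document}
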